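# Separating Semi-Decentralized from Decentralized Group Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In group distributionally robust optimization (GDRO), $m$ networked workers seek a model that minimizes their largest risk. The problem has been studied with a server that handles only scalars (SemiDec) and with no server (Dec), and the known rates coincide. We prove that the two architectures differ. We consider convex, Lipschitz, $L$-smooth risks on the unit ball of $\mathbb R^d$, accuracy $\varepsilon\le 1/L$, shared randomness, and a graph of diameter $H$ whose links carry one model per round. In SemiDec, $\tilde O(H+H\sqrt{L/\varepsilon})$ peer-to-peer rounds suffice, with $\tilde O(\varepsilon^{-2})$ scalars exchanged between each worker and the server. In Dec, $\tilde O(H\sqrt{L/\varepsilon}+H\varepsilon^{-2/3})$ rounds suffice when $d\ge\varepsilon^{-4/3}$. For bounded losses, both methods use $O(\varepsilon^{-2}\log m)$ samples per worker. Both round bounds are tight up to logarithms on a family of trees, provided that $L\gtrsim\varepsilon$ and that $d$ and $m/d$ are polynomially large in $H/\varepsilon$. The lower bounds cover all randomized protocols, with arbitrary encodings and unlimited local computation.

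## 1 Introduction

Decentralized learning lets many workers train one model while each communicates only with its neighbors. Minimizing their average risk can serve some of them poorly. GDRO (Sagawa et al., 2020) instead solves

$$
\min_{w\in\mathcal W}\max_{q\in\Delta_m}\sum_{i=1}^m q_iR_i(w),\qquad R_i(w)=\mathbb E_{z\sim\mathcal P_i}[\ell(w;z)], \tag{1}
$$

where $\mathcal P_i$ is the distribution of worker $i$ and $\Delta_m$ is the simplex.

Bai et al. (2026) gave per-worker guarantees for (1) in two architectures. Dec has only peer-to-peer links. SemiDec adds a server that exchanges one scalar with each worker per update. For a network with spectral gap $\rho$, both of their methods take $\tilde O(\varepsilon^{-2}/\sqrt\rho)$ peer rounds. This leaves two basic questions. Does robustness cost more communication than averaging? Can a server that never sees a model reduce that cost?

In this paper, we answer both questions affirmatively for smooth risks on a Euclidean ball. Without a server, the workers may have to discover one after another which of them determine the optimum, and each discovery requires crossing the network. A server can replace this search by working with short random sketches of all local gradients. Our contributions are the following.

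- We give a SemiDec method that matches, up to logarithms, the peer-round bound of accelerated average-risk minimization on every graph. Its server traffic depends only logarithmically on $d$.
- We give a Dec method that pays an additional $\tilde O(H\varepsilon^{-2/3})$ rounds when $d\ge\varepsilon^{-4/3}$.
- We prove that this term is necessary, even for affine risks, when two sufficiently large groups of workers lie across a bottleneck. A second lower bound shows that the SemiDec method is optimal in high dimension.

For constant $L$, the bounds compare as follows, with logarithms omitted. Note that $H=O(\rho^{-1/2}\log m)$ (Chung et al., 1994), and that Bai et al. need neither smoothness nor a ball.

| Method | Peer rounds | Server rounds | Samples per worker |
|---|---|---|---|
| Bai et al. (2026), SemiDec | $\rho^{-1/2}\varepsilon^{-2}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| Bai et al. (2026), Dec | $\rho^{-1/2}\varepsilon^{-2}$ | $0$ | $\varepsilon^{-2}$ |
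| Theorem 1, SemiDec | $H\varepsilon^{-1/2}$ | $\varepsilon^{-3/2}$ | $\varepsilon^{-2}$ |
| Theorem 2, Dec | $H\varepsilon^{-2/3}$ | $0$ | $\varepsilon^{-2}$ |

## 2 Related Work

**Distributed robust optimization.** Issaid et al. (2022) and Zecchin et al. (2023) treat regularized forms of (1) over networks, and Luo et al. (2026) treat its nonconvex form. The closest result to Theorem 1 is due to Lan and Zhang (2023). With exact gradients, they obtain $O(\sqrt{L/\varepsilon})$ rounds on a star whose server receives every gradient in full, so robustness is free there. We show that this fails on general graphs with limited links, and that a scalar server restores it.

**Maximum-loss minimization and sketching.** The exponent $2/3$ appears in ball-oracle acceleration (Carmon et al., 2020; 2021) and in the query complexity of matrix games (Kornowski and Shamir, 2024; Karmarkar et al., 2026a; 2026b). From this literature we borrow Newton steps in small balls, the charging of work to proximal movement, and chains of differences as hard instances. Its query lower bounds do not constrain workers who may encode their data arbitrarily. Our outer loop follows the acceleration schemes of Tseng (2008) and Lan (2012). Our dual update adapts iterative dual random projection (Zhang et al., 2013) and the iterative Hessian sketch (Pilanci and Wainwright, 2016).

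**Communication lower bounds.** The multi-round bounds of Arjevani and Shamir (2015), Scaman et al. (2019) and Tyurin (2026) restrict how iterates are formed. We instead reduce from pointer chasing (Nisan and Wigderson, 1993; Yehudayoff, 2020), which Nanongkai et al. (2011) used for network lower bounds. Wide local links combined with narrow global links also define the HYBRID model of graph algorithms (Augustine et al., 2020; Chang et al., 2024).

## 3 Preliminaries

Write $\|\cdot\|$ for the Euclidean norm, $R^*$ for the value of (1), and $\operatorname{err}(w)=\max_iR_i(w)-R^*$. Throughout, $m\ge3$, $0<\varepsilon\le1$, and $C$ denotes sufficiently large absolute constants.

**Assumption 1.** $\mathcal W$ is the unit ball of $\mathbb R^d$. On $\mathcal W$, we have $\|\nabla\ell(w;z)\|\le1$ and $0\le\ell(w;z)\le M$, where $M\ge2$. Stochastic gradients are unbiased.

**Assumption 2.** Every $R_i$ is convex and $L$-smooth on $\mathcal W$, with $0\le L\le1/\varepsilon$.

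For radius $D$ and gradient bound $G$, replace $(\varepsilon,L,M)$ by $(\varepsilon/(DG),\,LD/G,\,M/(DG))$. Let $\Xi=mdM/\varepsilon$. The notation $\tilde O$ hides powers of $\log\Xi$.

**Communication network.** The workers form a known connected graph of diameter $H$ and share random coins. A *word* has $b=\lceil C\log\Xi\rceil$ bits.

- In a *peer round*, each link carries $B$ bits in each direction. Our algorithms use $B=db$, which is one model.
- In a *server round*, each worker uploads one word and downloads one word.

SemiDec interleaves the two kinds of rounds in a predetermined order. Dec has only peer rounds. Local computation is free.

**Consensus routine.** Call a quantity *moderate* if it is at most $\Xi^{O(1)}$. The routine $\mathrm{Sum}$ rounds moderate local vectors in $\mathbb R^{d'}$ to a grid, adds them along a breadth-first tree, and broadcasts the result. It takes $2H\lceil d'/d\rceil$ peer rounds. Maxima are obtained in the same way.

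We say that a point is *computed* if all workers obtain the same approximation to it, within $\Xi^{-c}$ for a prescribed constant $c$. Our routines amplify rounding errors by moderate factors and are nested to constant depth. Words of $O(\log\Xi)$ bits therefore suffice.

## 4 Semi-decentralized GDRO

### 4.1 Error Decomposition

Both methods share one outer loop. Define

$$
\operatorname{prox}_{\mathcal K}(f,y,\lambda)=\arg\min_{u\in\mathcal K}\Big\{f(u)+\frac\lambda2\|u-y\|^2\Big\}.
$$

Choose an integer $K\ge1$ with $\sqrt{8L/\varepsilon}\le K\le4/\varepsilon$, and set

$$
\gamma=\varepsilon K^2,\quad \eta=\frac{\ln m}{\gamma},\quad \lambda_t=\frac\gamma t,\quad \mu_t=\frac1{\eta t},\quad n=\Big\lceil\frac{M^2\ln m}{\varepsilon^2K}\Big\rceil,\quad \delta=\frac{\gamma/K}{K+4\gamma+2\eta K^2}.
$$

**Algorithm 1 (outer loop).** Start with $w_0=u_0=0$ and local scores $s_{0,i}=0$. For $t=1,\dots,K$:

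1. Set $y_t=\frac{t-1}{t+1}w_{t-1}+\frac2{t+1}u_{t-1}$.
2. Worker $i$ averages $\ell(y_t;z)+\langle\nabla\ell(y_t;z),u-y_t\rangle$ over $n$ fresh samples. Call this affine function $\hat R_{t,i}(u)$, and its gradient $g_{t,i}$.
3. All workers obtain a common $u_t\in\mathcal W$ within $\delta$ of $u_t^*=\operatorname{prox}_{\mathcal W}(f_t,u_{t-1},\lambda_t)$, where
$$
f_t(u)=\mu_t\ln\sum_i\exp\Big(\frac{s_{t-1,i}/t+\hat R_{t,i}(u)}{\mu_t}\Big).
$$
4. Set $s_{t,i}=s_{t-1,i}+t\hat R_{t,i}(u_t)$ and $w_t=\frac{t-1}{t+1}w_{t-1}+\frac2{t+1}u_t$.

Every worker outputs $w_K$.

The error splits into the growth of a soft maximum of the scores, sampling noise, and a curvature term. The proximal steps absorb the curvature term and leave a bound on the total movement.

**Lemma 1.** *Under Assumptions 1 and 2, Algorithm 1 satisfies*

$$
\mathbb E[\operatorname{err}(w_K)]=O(\varepsilon),\qquad \mathbb E\sum_{t=1}^K\|u_t^*-u_{t-1}\|^2=O(1).
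$$

### 4.2 Framework Design and Instantiation

Only Step 3 needs communication. Fix $t$, drop it from the notation, and let $\mathbf G=[g_1,\dots,g_m]$. We consider functions of the form

$$
f(u)=\max_{q\in\mathbb R^m}\big\{\langle q,c+\mathbf G^\top u\rangle-\mu\nu(q)\big\}. \tag{2}
$$

Here worker $i$ knows $c_i$, and $\nu$ is closed and $1$-strongly convex with respect to $\|\cdot\|_1$. The function $f_t$ has this form, with $\nu$ the negative entropy on $\Delta_m$.

In each outer iteration, the workers draw a shared matrix $\Pi\in\mathbb R^{k\times d}$ with independent $\mathcal N(0,1/k)$ entries, where

$$
\zeta=\frac{\varepsilon K}{5\sqrt{\ln m}}\le\frac{\sqrt{\lambda_t\mu_t}}5,\qquad k=\lceil C\zeta^{-2}\ln\Xi\rceil.
$$

Worker $i$ forms a sketch $\tilde g_i$ by rounding $\Pi g_i$ to within $\zeta/2$. Put $\tilde{\mathbf G}=[\tilde g_1,\dots,\tilde g_m]$.

**Algorithm 2 (sketched dual updates).** To compute $\operatorname{prox}_{\mathbb R^d}(f,y,\lambda)$ for $\lambda\ge\lambda_t$, start at the minimizer $q$ of $\nu$. Repeat $O(\log\Xi)$ times:

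1. Compute $u=y-\mathbf Gq/\lambda$ with $\mathrm{Sum}$.
2. Worker $i$ evaluates $r_i=c_i+\langle g_i,u\rangle$.
3. Replace $q$ by
$$
q^+=\arg\max_{q'}\Big\{\langle q',r\rangle-\mu\nu(q')-\frac1{2\lambda}\|\tilde{\mathbf G}(q'-q)\|^2\Big\}. \tag{3}
$$

Return the last $u$.

In SemiDec, the server collects the sketches once per outer iteration. In each repetition it receives $r_i$, solves (3), and returns $q_i^+$ to worker $i$. The last term of (3) predicts how the model will respond to the new weights. Since $r$ comes from the full gradients, the sketch affects the speed of convergence but not the limit. A bisection enforces the constraint $u\in\mathcal W$ (Lemma 4).

**Theorem 1.** *Under Assumptions 1 and 2, on every connected graph, the SemiDec method gives all workers a model with expected error $O(\varepsilon)$. It uses $O(M^2\varepsilon^{-2}\log m)$ samples per worker,*

$$
O(HK\log^2\Xi)\ \text{ peer rounds},\qquad O\Big(\frac{\log^2\Xi}{\varepsilon^2K}\Big)\ \text{ server rounds}.
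$$

*The smallest admissible $K$ gives $\tilde O(H+H\sqrt{L/\varepsilon})$ peer rounds.*

**Remark.** If both kinds of rounds are charged equally, optimizing $K$ gives a total of $\tilde O(H+H\sqrt{L/\varepsilon}+\sqrt H/\varepsilon)$. For constant $L$ and $H\ge1/\varepsilon$, this is still $\tilde O(H/\sqrt\varepsilon)$.

## 5 Decentralized GDRO

### 5.1 Reduction to Quadratic Models

Without a server, collecting all $m$ sketches may be too expensive. It is unnecessary when $\nu$ is quadratic. For a positive $p\in\Delta_m$, take

$$
\nu_p(q)=\frac12\sum_i\frac{(q_i-p_i)^2}{p_i}\quad\text{on }\Big\{q:\sum_iq_i=1\Big\}. \tag{4}
$$

Then (3) becomes a $k$-dimensional linear system whose coefficients are sums over workers. This choice of $\nu$ describes the second-order Taylor model of $f_t$, which is reliable within distance $O(\mu_t)$.

### 5.2 Framework Design and Instantiation

We implement Step 3 of Algorithm 1 through a sequence of small balls.

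**Algorithm 3 (proximal step without a server).** Set $\tau=\min\{1,\mu_t/8\}$ and $o=u_{t-1}$. Repeat:

1. Let $\mathcal K=\mathcal W\cap\{u:\|u-o\|\le\tau\}$, $P=\nabla^2f_t(o)$, and $x=o$.
2. Repeat $O(\log\Xi)$ times, using Algorithm 2 with (4) and bisection:
$$
x\leftarrow\arg\min_{u\in\mathcal K}\Big\{\langle\nabla f_t(x),u\rangle+\frac12\|u-x\|_P^2+\frac{\lambda_t}2\|u-u_{t-1}\|^2\Big\}. \tag{5}
$$
3. If $\|x-o\|\le\tau/2$, return $x$. Otherwise set $o=x$.

The matrix $P$ is never transmitted. By the movement bound in Lemma 1, the whole run visits $\tilde O(K+(\varepsilon K)^{-2})$ balls in expectation. The two terms balance at $K=\varepsilon^{-2/3}$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and $d\ge\varepsilon^{-4/3}$. Set $K=\lceil\max\{\sqrt{8L/\varepsilon},\varepsilon^{-2/3}\}\rceil$. On every connected graph, the Dec method gives all workers a model with expected error $O(\varepsilon)$. It uses $O(M^2\varepsilon^{-2}\log m)$ samples per worker, and its expected number of peer rounds is*

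$$
\tilde O\big(H\sqrt{L/\varepsilon}+H\varepsilon^{-2/3}\big).
$$

## 6 Discussion of Theoretical Guarantees

Call a protocol *successful* if, on every instance satisfying Assumptions 1 and 2, each worker's output has error at most $\varepsilon$ with probability at least $1/2$. Our lower bounds hold even when each worker knows its own risk function completely.

First, Dec must pay the additional term in Theorem 2 on networks with a bottleneck.

**Theorem 3.** *Let $\varepsilon\le1/120$ and $B\ge\log_2m$. Suppose that two sets of at least $m_0$ workers each are at distance at least $h\ge1$, and that at most $e$ links leave each set. If*

$$
d\ge C\varepsilon^{-2}\log m,\qquad m_0\ge C\varepsilon^{-8/3}ehB,
$$

*then every successful Dec protocol needs $\Omega(h\varepsilon^{-2/3})$ peer rounds. This holds even for affine risks.*

By contrast, one call to $\mathrm{Sum}$ minimizes an average of known affine risks.

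Second, a server with limited traffic cannot remove the smoothness term.

**Theorem 4.** *Let $C\varepsilon\le L\le1/\varepsilon$. In any graph, fix two workers at distance at least $h\ge1$. Let $m_h$ count the workers at distance less than $h$ from one of them. If*

$$
d\ge C(L/\varepsilon)^{3/2}\big(m_hSb+\log(mB/\varepsilon)\big),
$$

*then every successful protocol with $S\ge0$ server rounds needs $\Omega(h\sqrt{L/\varepsilon})$ peer rounds.*

Taking $h=H$ shows that, for these $L$, Theorem 1 is optimal up to logarithms on every graph once $d$ is large. The two lower bounds can also hold on the same network.

**Corollary 1 (separation).** *Let $H\ge5$. Form a tree from two stars, each with at least $m/3$ workers, by joining their centers with a path of $H-2$ links. Let $B=db$, and suppose that*

$$
C\varepsilon\le L\le1/\varepsilon,\qquad d\ge CH\varepsilon^{-5}\log^3\Xi,\qquad m\ge CHd\,\varepsilon^{-3}\log\Xi.
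$$

*Allow SemiDec the $O(\varepsilon^{-2}\log^2\Xi)$ server rounds that suffice for Theorem 1. Then the least number of peer rounds of a successful protocol is*

$$
\tilde\Theta\big(H\sqrt{L/\varepsilon}\big)\ \text{ in SemiDec},\qquad \tilde\Theta\big(H\sqrt{L/\varepsilon}+H\varepsilon^{-2/3}\big)\ \text{ in Dec}.
$$

The size conditions hold, for example, when $m=d^2$ and $d$ is large. On these networks the server saves a factor $\tilde\Theta(1+L^{-1/2}\varepsilon^{-1/6})$. The saving is $\varepsilon^{-2/3}$ for nearly affine risks and disappears at $L=\varepsilon^{-1/3}$.

A large population is necessary for this separation. One worker can emulate the server of Theorem 1 by pipelining words along a tree, which takes $\tilde O(HK+m/(d\varepsilon^2K))$ peer rounds. Dec thus attains the SemiDec bound whenever $m=O(Hd\varepsilon^2)$. This includes rings with $d\ge\varepsilon^{-2}$.

## 7 Conclusion

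For smooth GDRO on a ball, robustness can cost $\tilde\Theta(H\varepsilon^{-2/3})$ additional peer rounds, and a scalar server removes this cost with the same bound on samples. We have not determined the least number of server rounds that achieves this. Also open are general convex domains and the exact Dec complexity of each individual graph.

## Appendix A Analysis

### A.1 Useful Lemmas

**Lemma 2.** *In each outer iteration, with probability at least $1-\varepsilon/K^2$,*

$$
\big|\|\tilde{\mathbf G}v\|-\|\mathbf Gv\|\big|\le\zeta\|v\|_1\qquad\text{for all }v\in\mathbb R^m. \tag{6}
$$

*Proof.* We use the matrix deviation inequality of Liaw et al. (2017). For a symmetric subset $\mathcal T$ of the unit ball with Gaussian width $\omega$, it states that

$$
\sup_{x\in\mathcal T}\big|\|\Pi x\|-\|x\|\big|\le C(\omega+s)/\sqrt k
$$

with probability at least $1-2\exp(-s^2)$. Take $\mathcal T=\operatorname{conv}\{\pm g_i\}$, for which $\omega\le\sqrt{2\ln(2m)}$, and $s^2=\ln(2K^2/\varepsilon)$. Our choice of $k$ makes the bound at most $\zeta/2$. Rounding adds at most $\zeta\|v\|_1/2$. ∎

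**Lemma 3.** *Suppose that (6) holds and $\zeta\le\sqrt{\lambda\mu}/5$. Define*

$$
u(q)=y-\mathbf Gq/\lambda,\qquad r(q)=c+\mathbf G^\top u(q),\qquad \|v\|_\star^2=\|\tilde{\mathbf G}v\|^2/\lambda+\mu\|v\|_1^2.
$$

*There is a $q^*$ with $u(q^*)=\operatorname{prox}_{\mathbb R^d}(f,y,\lambda)$ such that, for all $q,r\in\mathbb R^m$, update (3) satisfies*

$$
\|q^+-q^*\|_\star\le\tfrac12\|q-q^*\|_\star+\|r-r(q)\|_\infty/\sqrt\mu .
$$

*Proof.* Let $q^*$ maximize $\langle q,c+\mathbf G^\top y\rangle-\|\mathbf Gq\|^2/(2\lambda)-\mu\nu(q)$. Then $r(q^*)\in\mu\partial\nu(q^*)$. Hence $\nabla f(u(q^*))=\mathbf Gq^*$, which identifies $u(q^*)$ as the proximal point.

Put $Q=\mathbf G^\top\mathbf G/\lambda$, $\tilde Q=\tilde{\mathbf G}^\top\tilde{\mathbf G}/\lambda$ and $E=\tilde Q-Q$. By (6),

$$
|v^\top Ev|\le\frac{2\zeta\|v\|_1\|\tilde{\mathbf G}v\|+\zeta^2\|v\|_1^2}{\lambda}\le\Big(\frac15+\frac1{25}\Big)\|v\|_\star^2\le\frac14\|v\|_\star^2.
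$$

Polarization, applied to vectors of unit norm, gives $|v^\top Ev'|\le\frac12\|v\|_\star\|v'\|_\star$.

Let $v=q-q^*$ and $v^+=q^+-q^*$. Optimality in (3) says that $r-\tilde Q(v^+-v)\in\mu\partial\nu(q^+)$. Also $r(q)-r(q^*)=-Qv$. Strong monotonicity of $\partial\nu$ therefore yields

$$
\mu\|v^+\|_1^2\le\langle r-r(q)-Qv-\tilde Q(v^+-v),v^+\rangle .
$$

Rearranging gives $\|v^+\|_\star^2\le v^\top Ev^++\|r-r(q)\|_\infty\|v^+\|_1$, and the claim follows. ∎

For the starting point $q^0$, strong monotonicity also gives $\|q^0-q^*\|_1\le\|r(q^0)\|_\infty/\mu$. Moreover, $\|u(q)-u(q^*)\|\le\|q-q^*\|_\star/(\lambda\sqrt\mu)$. Thus Algorithm 2 computes the proximal point in $O(\log\Xi)$ repetitions whenever $\|c\|_\infty,\|y\|,\lambda^{\pm1},\mu^{\pm1}$ are moderate. Rounding errors in $r$ and $q^+$ accumulate only as a geometric series.

**Lemma 4.** *Let $f$ be convex and differentiable, let $\mathcal K$ be closed and convex, and let $\mathcal B$ be a ball with center $o\in\mathcal K$ and radius $\tau$. Put $F=f+\frac\lambda2\|\cdot-y\|^2$.*

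1. *The point $\operatorname{prox}_{\mathcal K\cap\mathcal B}(f,y,\lambda)$ minimizes $F+\frac\sigma2\|\cdot-o\|^2$ over $\mathcal K$ for some $\sigma\ge0$.*
2. *If $\lambda^{\pm1},\tau^{\pm1},\|y\|,\|o\|,\|\nabla f(o)\|$ are moderate, this point can be computed by computing $O(\log\Xi)$ points $\operatorname{prox}_{\mathcal K}(f,y',\lambda')$, with moderate $\|y'\|$ and moderate $\lambda'\ge\lambda$.*

*Proof.* The penalized minimizer is

$$
x(\sigma)=\operatorname{prox}_{\mathcal K}\Big(f,\frac{\lambda y+\sigma o}{\lambda+\sigma},\lambda+\sigma\Big).
$$

Let $\varphi(\sigma)=\|x(\sigma)-o\|$, and let $\Gamma$ be a moderate bound on $\|\nabla F(o)\|$. Strong convexity gives $\varphi(\sigma)\le\Gamma/(\lambda+\sigma)$. Adding the strong convexity inequalities at two minimizers gives

$$
2\lambda\|x(\sigma)-x(\sigma')\|^2\le(\sigma'-\sigma)\big(\varphi(\sigma)^2-\varphi(\sigma')^2\big). \tag{7}
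$$

So $\varphi$ is continuous and nonincreasing. Let $\sigma^*\le\Gamma/\tau$ be the least $\sigma\ge0$ with $\varphi(\sigma)\le\tau$. Either $\sigma^*=0$ or $\varphi(\sigma^*)=\tau$, so $x(\sigma^*)$ is the constrained minimizer.

Bisect $[0,\Gamma/\tau]$, evaluating $x(\sigma)$ to accuracy $\delta'$. Move right if the estimate of $\varphi(\sigma)$ exceeds $\tau+\delta'$, and left if it is below $\tau-\delta'$. Both moves keep $\sigma^*$ in the interval. Otherwise stop, in which case $|\varphi(\sigma)-\varphi(\sigma^*)|\le2\delta'$. When $\sigma^*=0$, this follows from $\tau-2\delta'\le\varphi(\sigma)\le\varphi(0)\le\tau$.

If the search does not stop, then $|\sigma-\sigma^*|\le\delta'$ after $O(\log(\Xi/\delta'))$ steps. In both cases (7) bounds the error by a moderate multiple of $\sqrt{\delta'}$. Finally, project onto $\mathcal K\cap\mathcal B$, which cannot increase the error. ∎

### A.2 The Proof of Lemma 1

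Let $w^*$ solve (1). Put

$$
A_t=\frac{t(t+1)}2,\qquad V=\sum_t\|u_t-u_{t-1}\|^2,\qquad \Lambda_t=\frac1\eta\ln\sum_i\exp(\eta s_{t,i}),
$$

and let $q_t\in\Delta_m$ be proportional to $\exp(\eta s_t)$. Our parameters satisfy

$$
\Lambda_0=\gamma,\qquad L\le\gamma/8,\qquad \eta M^2K^3/n\le\gamma .
$$

Let $\bar R_{t,i}(u)=R_i(y_t)+\langle\nabla R_i(y_t),u-y_t\rangle$, and let $\mathbb E_t$ condition on the history before iteration $t$. If $u\in\mathcal W$ is determined by that history, then $\hat R_{t,i}(u)$ averages $n$ independent variables in an interval of length $M+4\le3M$. Hoeffding's lemma gives

$$
\mathbb E_t\exp\big(\pm\eta t(\hat R_{t,i}-\bar R_{t,i})(u)\big)\le\exp(2\eta^2t^2M^2/n). \tag{8}
$$

**Growth of the scores.** By the definition of $q_t$,

$$
\Lambda_t-\Lambda_{t-1}=t\sum_iq_{t,i}\hat R_{t,i}(u_t)-\eta^{-1}\mathrm{KL}(q_t\|q_{t-1}).
$$

The function $tf_t+\frac\gamma2\|\cdot-u_{t-1}\|^2$ is $(\eta K^2+\gamma)$-smooth, and its gradient has norm at most $K+2\gamma$ on $\mathcal W$. Optimality of $u_t^*$ and the choice of $\delta$ imply

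$$
\Big\langle t\sum_iq_{t,i}g_{t,i}+\gamma(u_t-u_{t-1}),\,u_t-w^*\Big\rangle\le\gamma/K.
$$

Combining these facts with the variational formula for log-sum-exp gives

$$
\begin{aligned}
\Lambda_t-\Lambda_{t-1}\le{}&\frac1\eta\ln\sum_iq_{t-1,i}\exp\big(\eta t\hat R_{t,i}(w^*)\big)+\frac\gamma K\\
&+\frac\gamma2\big(\|u_{t-1}-w^*\|^2-\|u_t-w^*\|^2-\|u_t-u_{t-1}\|^2\big).
\end{aligned}
$$

Since $\bar R_{t,i}(w^*)\le R^*$, Jensen's inequality and (8) bound the expectation of the first term by $tR^*+2\eta t^2M^2/n$. Summing over $t$,

$$
\mathbb E\Lambda_K\le A_KR^*+O(\gamma)-\frac\gamma2\mathbb EV. \tag{9}
$$

**From scores to risks.** We have $w_t-y_t=(t/A_t)(u_t-u_{t-1})$ and $t^2/A_t\le2$. Smoothness and convexity give

$$
A_tR_i(w_t)\le A_{t-1}R_i(w_{t-1})+t\bar R_{t,i}(u_t)+L\|u_t-u_{t-1}\|^2.
$$

Set $X_{t,i}=(\bar R_{t,i}-\hat R_{t,i})(u_{t-1})$ and $Y_t=\max_i\|g_{t,i}-\nabla R_i(y_t)\|$. By Young's inequality,

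$$
t\bar R_{t,i}(u_t)\le t\hat R_{t,i}(u_t)+tX_{t,i}+\frac{2t^2Y_t^2}\gamma+\frac\gamma8\|u_t-u_{t-1}\|^2.
$$

Sum over $t$ and use $s_{K,i}\le\Lambda_K$ to obtain

$$
A_K\max_iR_i(w_K)\le\Lambda_K+\max_i\sum_ttX_{t,i}+\frac2\gamma\sum_tt^2Y_t^2+\frac\gamma4V. \tag{10}
$$

By (8), the second term has expectation at most $(\ln m)/\eta+2\eta M^2K^3/n\le3\gamma$. Each norm in $Y_t$ has conditional mean at most $n^{-1/2}$ and bounded differences $2/n$. McDiarmid's inequality and a union bound give $\mathbb EY_t^2=O((\ln m)/n)$, so the third term has expectation $O(\gamma)$.

Together, (9) and (10) give

$$
A_K\mathbb E[\operatorname{err}(w_K)]+\frac\gamma4\mathbb EV=O(\gamma).
$$

Both claims follow, since $A_K\ge K^2/2$ and $\|u_t-u_t^*\|\le\delta\le1/K$. ∎

### A.3 The Proof of Theorem 1

Suppose that (6) holds. Apply Lemma 4 with $\mathcal K=\mathbb R^d$ and $\mathcal B=\mathcal W$. All parameters, including $1/\delta$, are moderate. Increasing $\lambda$ preserves the hypothesis of Lemma 3. Step 3 of Algorithm 1 therefore takes $O(\log^2\Xi)$ dual updates.

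Each update uses one $\mathrm{Sum}$ and $O(1)$ server rounds. One worker reports the bisection decisions, so the server knows the current $\lambda$. Uploading the sketches takes $k$ server rounds. We pad all loops to fixed lengths.

The totals are $O(HK\log^2\Xi)$ peer rounds and $O(Kk+K\log^2\Xi)$ server rounds, with $nK$ samples per worker. Since $K\le4/\varepsilon$, these are the stated bounds.

To handle a failure of (6), clip overflowing words and keep every $u_t$ in $\mathcal W$. Couple the run with an ideal run that sets $u_t=u_t^*$ whenever (6) fails. Lemma 1 applies to the ideal run. The runs differ with probability at most $\varepsilon/K$, and $\operatorname{err}\le2$ on $\mathcal W$. ∎

### A.4 The Proof of Theorem 2

Fix an outer iteration in which (6) holds. Write $f=f_t$, $\mu=\mu_t$ and $F=f+\frac{\lambda_t}2\|\cdot-u_{t-1}\|^2$. If $p(x)$ denotes the softmax weights at $x$, then

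$$
\nabla f(x)=\mathbb E_{p(x)}g,\qquad \nabla^2f(x)=\operatorname{Cov}_{p(x)}(g)/\mu.
$$

The workers can compute $p(x)$-averages of moderate quantities. They first subtract the largest exponent, computed to within $1$. The unnormalized weights are then at most $3$ and sum to at least $1/3$, so it remains to call $\mathrm{Sum}$ and divide.

**One dual update.** Let $p=p(o)$. By Cauchy–Schwarz, $\nu_p$ is $1$-strongly convex with respect to $\|\cdot\|_1$. Put $v=\tilde{\mathbf G}(q^+-q)/\lambda$ and $\xi_i=r_i-\langle\tilde g_i,v\rangle$. The optimality conditions of (3) become

$$
q_i^+=p_i\Big(1+\frac{\xi_i-\mathbb E_p\xi}{\mu}\Big),\qquad
\Big(\lambda I+\frac{\operatorname{Cov}_p(\tilde g)}\mu\Big)v=\tilde{\mathbf G}(p-q)+\frac{\operatorname{Cov}_p(\tilde g,r)}\mu .
$$

The system is determined by $O(k^2)$ sums. Its eigenvalues are at least $\lambda$, so rounding errors are amplified only moderately. Each worker solves it and recovers its own $q_i^+$. Since $k^2=\tilde O(\varepsilon^{-4/3})=\tilde O(d)$, an update takes $\tilde O(H)$ rounds.

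**One ball.** With $\nu=\nu_p$ and $c_i=-\langle g_i,x\rangle$, the function (2) equals

$$
\hat f(u)=\langle\nabla f(o),u-x\rangle+\tfrac12\|u-x\|_P^2.
$$

Thus (5) is $\operatorname{prox}_{\mathcal K}(\hat f,y,\lambda_t)$ with $y=u_{t-1}-(\nabla f(x)-\nabla f(o))/\lambda_t$. Lemma 3 and two nested applications of Lemma 4 compute it in $\tilde O(H)$ rounds.

For $x\in\mathcal K$, we have $|\ln(p_i(x)/p_i)|\le2\tau/\mu\le1/4$. The identity $\operatorname{Var}X=\min_a\mathbb E(X-a)^2$ then gives $\frac23P\preceq\nabla^2f(x)\preceq\frac43P$.

Let $\bar u$ minimize $F$ on $\mathcal K$, let $x^+$ be the exact result of (5), and let $\bar P$ be the average Hessian of $f$ between $x$ and $\bar u$. Adding the two optimality conditions yields

$$
\|x^+-\bar u\|_{P+\lambda_tI}^2\le\langle(P-\bar P)(x-\bar u),x^+-\bar u\rangle\le\tfrac13\|x-\bar u\|_P\|x^+-\bar u\|_P .
$$

So (5) contracts by a factor $1/3$ in a norm that is Euclidean up to moderate factors. After $O(\log\Xi)$ steps, we have $x\in\mathcal K$ and $\|x-\bar u\|\le\min\{\delta,\tau^2/100\}$.

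**Number of balls.** If $\|x-o\|\le\tau/2$, then $\bar u$ is interior to the small ball. Hence $\bar u=u_t^*$, and the returned point is accurate enough.

Otherwise $\|\bar u-o\|\ge0.49\tau$. Let $\sigma$ be the multiplier from Lemma 4. If $\sigma=0$, then $\bar u=u_t^*$. If $\sigma>0$, then

$$
0\ge F(u_t^*)-F(\bar u)\ge\sigma\langle o-\bar u,u_t^*-\bar u\rangle.
$$

In both cases the inner product is nonpositive. All these points lie in $\mathcal W$, so

$$
\|x-u_t^*\|^2\le\|o-u_t^*\|^2-\|\bar u-o\|^2+4\|x-\bar u\|\le\|o-u_t^*\|^2-\tau^2/5.
$$

Iteration $t$ therefore visits at most $1+5\|u_t^*-u_{t-1}\|^2/\tau^2$ balls. Since $\tau^{-2}\le1+64\ln^2m/(\varepsilon K)^2$, Lemma 1 bounds the expected total by $\tilde O(K+\varepsilon^{-2/3})$.

Finally, cap each iteration at $1+20/\tau^2$ balls, which changes nothing when (6) holds, and use the coupling from Appendix A.3. Failures have total probability at most $\varepsilon/K$. They therefore affect neither the order of the expected error nor that of the expected number of rounds. ∎

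### A.5 Pointer Chasing over a Network

Fix integers $J\ge6$ and $N\ge2$. Let $\pi_1,\dots,\pi_{J-1}:[N]\to[N]$ be independent uniformly random maps. They define a path by $a_1=1$ and $a_{j+1}=\pi_j(a_j)$. Alice holds the odd-indexed maps and Bob holds the others. In a *phase*, they send one message each, simultaneously.

The next lemma is the standard information argument for pointer chasing, in the form we need.

**Lemma 5.** *Suppose that a deterministic protocol has $J-2$ phases and at most $2^I$ transcripts. If the transcript determines a list $\mathcal L\subseteq[N]$ of size at most $l$, then*

$$
\Pr[a_J\in\mathcal L]\le l/N+J\sqrt{(I+J\log_2N)/N}.
$$

*Proof.* Let $Z_j$ consist of the first $j$ phases and $a_1,\dots,a_{j+1}$. Each value of $Z_j$ specifies a product set of inputs, so the players' inputs are independent given $Z_j$. Let $\alpha_j$ be the expected total variation distance between the law of $a_{j+2}$ given $Z_j$ and the uniform law. Then $\alpha_0=0$.

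Suppose that Alice holds $\pi_j$; the other case is symmetric. Let $Y$ consist of $Z_{j-1}$ and Bob's message in phase $j$. Let $\kappa_Y(a)\in[0,1]$ be the distance from uniform of $\pi_{j+1}(a)$ given $Y$.

Given $Y$, the rest of $Z_j$ depends only on Alice's input. Hence $\alpha_j=\mathbb E\kappa_Y(a_{j+1})$. Also, $a_{j+1}$ has the same law given $Y$ as given $Z_{j-1}$. It follows that

$$
\alpha_j\le\alpha_{j-1}+\frac1N\sum_a\mathbb E\kappa_Y(a).
$$

The values $\pi_{j+1}(a)$ are independent, so their mutual informations with $Y$ sum to at most the entropy of $Y$. That entropy is at most $I+J\log_2N$ bits. Pinsker's and Jensen's inequalities bound the last term by $\sqrt{(I+J\log_2N)/N}$. To finish, note that $\Pr[a_J\in\mathcal L]\le l/N+\alpha_{J-2}$. ∎

**Embedding the path.** Assume $d\ge CJ^3\ln(JN)$. There are unit vectors $v_{j,a}$, for $j\in[J]$ and $a\in[N]$, with two properties:

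- **(P1)** Distinct vectors have inner product at most $1/(16J)$ in absolute value.
- **(P2)** With probability at least $9/10$ over the path, every pair $(j,a)$ satisfies
$$
\Big|\Big\langle v_{j,a},\sum_{j'}v_{j',a_{j'}}\Big\rangle-\mathbf 1[a=a_j]\Big|\le\frac1{16J}.
$$

Indeed, draw the vectors uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, each required inequality fails with probability at most $2\exp(-d/(512J^3))$. A union bound and Markov's inequality give a suitable family, which we fix publicly. Call a path *good* if it satisfies the inequalities in (P2).

Set $\theta=1/\sqrt{2J}$ and $\beta=\theta/(8J)$. Define the affine forms

$$
\psi_0(w)=\theta-\langle v_{1,1},w\rangle,\qquad \psi_{j,a}(w)=\langle v_{j,a}-v_{j+1,\pi_j(a)},w\rangle\quad(j<J).
$$

Alice owns the forms with odd $j$. Bob owns the others, including $\psi_0$.

By (P1), the point $w^\circ=\theta\sum_jv_{j,a_j}$ lies in $\mathcal W$. On a good path, every form is at most $\beta$ at $w^\circ$, because $a=a_j$ implies $\pi_j(a)=a_{j+1}$.

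Let $\mathcal L(w)=\{a:\langle v_{J,a},w\rangle>\theta/2\}$. The forms along the path telescope, so

$$
a_J\notin\mathcal L(w)\quad\Longrightarrow\quad\psi_0(w)+\sum_{j<J}\psi_{j,a_j}(w)\ge\theta/2. \tag{11}
$$

If $w\in\mathcal W$ and $l=|\mathcal L(w)|$, then Cauchy–Schwarz and (P1) give $l^2/(8J)\le l+l^2/(16J)$. Hence $l\le16J$.

**Lemma 6.** *Let $\mathcal V_A$ and $\mathcal V_B$ be sets of workers at distance at least $h\ge1$, with at most $e$ links leaving each. Let $m_h$ count the workers at distance less than $h$ from their union. Suppose that the risks in $\mathcal V_A$ depend only on Alice's maps, those in $\mathcal V_B$ depend only on Bob's, and all others are fixed. After at most $(J-3)h$ peer rounds and $S$ server rounds, the output $w$ of a worker in $\mathcal V_A$ satisfies*

$$
\Pr[a_J\in\mathcal L(w)]\le22\cdot2^{m_hSb}J^{3/2}\sqrt{\frac{ehB+\log_2N}{N}}. \tag{12}
$$

*Proof.* Fix the coins. For each string of $m_hSb$ bits, consider a modified protocol in which the server reads that string in place of the uploads of the $m_h$ nearby workers. Extend the protocol arbitrarily to inconsistent histories. On each input, one modified protocol agrees with the real one. By a union bound, it suffices to prove (12) for each modified protocol without the factor $2^{m_hSb}$.

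In a modified protocol, the server listens only to workers at distance at least $h$ from both sets. Consider a worker at distance at least $s$ from $\mathcal V_B$, where $1\le s\le h$. By induction over the rounds, its state before peer round $t$ is determined by Alice's input and the peer messages leaving $\mathcal V_B$ in rounds up to $t-s$. The same holds for the server with $s=h$. The symmetric statements hold for Bob.

The players can therefore simulate $h$ peer rounds per phase, each sending the messages that leave their set during those rounds. After $J-3$ phases Alice knows $w$. She announces $\mathcal L(w)$ in one more phase. Apply Lemma 5 with $l=16J$ and $I=2JehB+32J\log_2N$. ∎

### A.6 The Proof of Theorem 3

Take $J=\lfloor(8\varepsilon)^{-2/3}\rfloor\ge6$ and $N=\lfloor m_0/J\rfloor$. Each player owns at most $JN$ forms. Assign them to distinct workers of that player's set, giving the holder of $\psi$ the deterministic loss $1+\psi/2$. All other losses are zero. These losses are affine and $1$-Lipschitz, and take values in $[0,2]$.

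The condition on $d$ permits the embedding. The condition on $m_0$, together with $\log_2N\le B$, makes (12) at most $1/4$ when $S=0$.

Thus, after at most $(J-3)h$ rounds, the path is good and $a_J\notin\mathcal L(w)$ with probability at least $0.65$. On this event $R^*\le1+\beta/2$. By (11), some form is at least $\theta/(2J)=4\beta$ at $w$. Therefore

$$
\operatorname{err}(w)\ge\frac{3\beta}2=\frac3{16\sqrt2}J^{-3/2}>\frac18J^{-3/2}\ge\varepsilon .
$$

By averaging, the protocol fails with probability greater than $1/2$ on some fixed instance. A successful protocol needs more than $(J-3)h=\Omega(h\varepsilon^{-2/3})$ rounds. ∎

### A.7 The Proof of Theorem 4

Let $\mathcal V_A$ and $\mathcal V_B$ consist of one chosen worker each. Take

$$
J=\lfloor\sqrt{L/\varepsilon}/22\rfloor\ge6,\qquad N=(200\cdot2^{m_hSb}J^2mB)^4.
$$

The condition on $d$ permits the embedding. Since $eh\le m^2$ and $\log_2N\le2\sqrt N$, the bound (12) is at most $1/4$.

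Let $\mathcal C_A$ be the set on which all of Alice's forms are at most $\beta$, and define $\mathcal C_B$ likewise. Both sets meet $\mathcal W$: we have $0\in\mathcal C_A$, and (P1) gives $\theta v_{1,1}\in\mathcal C_B$.

Define $\chi(s)=Ls^2/2$ for $s\le1/L$, and $\chi(s)=s-1/(2L)$ otherwise. Give the two workers the losses $\chi(\operatorname{dist}(w,\mathcal C_A))$ and $\chi(\operatorname{dist}(w,\mathcal C_B))$, and give all others zero loss. These functions are Moreau envelopes of distance functions. They are therefore convex, $1$-Lipschitz and $L$-smooth, and they take values in $[0,2]$ on $\mathcal W$. On a good path, $w^\circ\in\mathcal C_A\cap\mathcal C_B$, so $R^*=0$.

Each player's part of the sum in (11) has a gradient that is a signed sum of at most $J$ distinct vectors. By (P1), its norm is at most $\sqrt{2J}=1/\theta$. If $a_J\notin\mathcal L(w)$, it follows that

$$
\frac\theta2\le J\beta+\frac{\operatorname{dist}(w,\mathcal C_A)+\operatorname{dist}(w,\mathcal C_B)}\theta .
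$$

One of the two distances is then at least $3/(32J)>2\sqrt{\varepsilon/L}$. Since $\chi(s)\ge\frac12\min\{Ls^2,s\}$ and $L\le1/\varepsilon$, the corresponding loss exceeds $\varepsilon$.

After at most $(J-3)h$ peer rounds, the error thus exceeds $\varepsilon$ with probability at least $0.65$. Averaging over instances completes the proof. ∎

### A.8 The Proof of Corollary 1

For the upper bounds, run the two methods with accuracy a small constant multiple of $\varepsilon$. Stop the Dec method at four times its bound on the expected number of rounds. Markov's inequality shows that both protocols are successful.

For the lower bounds, number the path $0,\dots,H-2$ and put $h=\lfloor(H-2)/3\rfloor$. Apply Theorem 4 to the workers at positions $h$ and $2h$. Only interior path workers are at distance less than $h$ from them, so $m_h\le H$. The dimension condition holds because $(L/\varepsilon)^{3/2}\le\varepsilon^{-3}$ and $Sb=O(\varepsilon^{-2}\log^3\Xi)$. This gives $\Omega(H\sqrt{L/\varepsilon})$ in both architectures.

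For Dec, also apply Theorem 3 to the two stars, with $e=1$ and distance $H-2$. This gives the remaining term $\Omega(H\varepsilon^{-2/3})$. ∎
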